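# On the Complexity of Hyperbolic Tangent Classifiers of Fixed Depth With Bounded Rational Weights

Claude

*Autonomous unpublished manuscript*

***Abstract*— The complexity of a neural classifier can be measured by the Betti numbers of its decision region. They are expected to grow polynomially with the width and to become exponential only through depth. For hyperbolic tangent networks with two or more hidden layers, however, the known upper bounds are exponential in the square of the number of units. We prove polynomial bounds at every fixed depth, for networks with rational weights and no constant hidden unit, and for inputs in a cube. The bounds are polynomial in the number of units, the magnitude of the weights, and the number of digits of their common denominator. They hold at every decision threshold and require no margin. With one input, they apply to the exact Betti numbers. With any fixed number of inputs, they apply to the Betti numbers at resolution ε and are polylogarithmic in 1/ε. An exponential depth separation within this class follows. The main step is a proof that such a network, unless constant, cannot be extremely flat.**

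***Index Terms*— Betti numbers, deep neural networks, depth separation, Green function, topological complexity.**

## I. Introduction

Bianchini and Scarselli [1] proposed to compare deep and shallow networks through the topology of the set $S_{\mathcal N}=\{x: f_{\mathcal N}(x)\ge0\}$ accepted by a network $\mathcal N$. Let $B(S_{\mathcal N})$ be the sum of its Betti numbers, and $h$ the number of hidden units. They showed that $B(S_{\mathcal N})$ can be exponential in $h$ if the depth grows, whereas it is polynomial for one hidden layer of arctangent units. They left the polynomial bound open for the hyperbolic tangent.

The thesis behind these results is that exponential complexity requires depth. To establish it, one needs a polynomial bound at *every* fixed depth. Such bounds are available for piecewise polynomial activations [3]. For the hyperbolic tangent, the general tool is Khovanskiĭ's theory [2], which gives $2^{O(h^2)}$. This exceeds everything that deep networks are known to achieve. As far as we know, no subexponential bound has been published even for one input, two hidden layers, and small integer weights.

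The difficulty is cancellation. A network with moderate weights is well approximated by a polynomial, but an approximation determines the sign of $f_{\mathcal N}$ only where $|f_{\mathcal N}|$ exceeds the error. The units might cancel almost perfectly and leave a minute remainder with exponentially many sign changes. A classifier sees all of these changes.

We exclude this possibility for weights of finite precision. Suppose that the weights and hidden biases are multiples of $1/q$ in $[-M,M]$, that no hidden unit is constant, and that the inputs range over $X=[-1,1]^n$. Under these assumptions, the results in Table I can be read as follows.

*Proposition 1:* At every fixed depth, the number of components of the decision region of a one-input network is polynomial in $h$, $M$, and $\log q$.

*Proposition 2:* At every fixed depth and input dimension, the Betti numbers of the decision region at resolution $\varepsilon$ are polynomial in $h$, $M$, $\log q$, and $\log(1/\varepsilon)$.

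TABLE I. BOUNDS FOR TANH NETWORKS WITH $h$ HIDDEN UNITS IN $l$ HIDDEN LAYERS. $C$ IS AN ABSOLUTE CONSTANT

| Inputs | Networks | Quantity | Bound |
|---|---|---|---|
| $n$ | arbitrary [1] | $B(S_{\mathcal N})$ | $\le 2^{h(h-1)/2}O((nl+n)^{n+h})$ |
| 1 | as assumed above | $B(S_{\mathcal N}\cap X)$ | $\le (hM\log q)^{C^l}$ |
| $n$ | as assumed above | $B_\varepsilon(S_{\mathcal N})$ | $\le (nhM\log(q/\varepsilon))^{nC^l}$ |
| 1 | an example with integer weights, $h/l$ even | $B(S_{\mathcal N}\cap X)$ | $\ge\frac12(h/l)^l$ |

We do not treat arbitrary real weights, or exact Betti numbers with several inputs.

Section II fixes the notation and Section III states the results. Section IV compares them with earlier work, and Section V concludes. The proofs are in the Appendix.

## II. Notation

### A. Multilayer Perceptron Networks

A network has $n$ inputs, $l$ hidden layers, $h$ hidden units in total, and no shortcut connections. With $o^0=x$, unit $j$ of layer $d$ computes

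$$a^d_j=b^d_j+\langle w^d_j,o^{d-1}\rangle,\qquad o^d_j=\tanh a^d_j .$$

The output is $f_{\mathcal N}=\sum_jc_jo^l_j-\theta$. We omit the layer index when it is clear.

Let $M\ge2$ and $q\ge3$ be integers. We call $\mathcal N$ an *$(M,q)$-network* if:

1) all weights, including the $c_j$, and all hidden biases belong to $q^{-1}\mathbb Z\cap[-M,M]$;
2) no hidden unit computes a constant function of $x$.

The threshold $\theta$ is an arbitrary real number. The identity $(1+e^{-a})^{-1}=(1+\tanh(a/2))/2$ turns a logistic network satisfying these conditions into an $(hM,4q)$-network.

### B. Betti Numbers and Resolution

We use homology with rational coefficients. Put $Q(x,\varepsilon)=x+[-\varepsilon,\varepsilon]^n$. For $S\subseteq\mathbb R^n$, define

$$S^-_\varepsilon=\{x\in X: Q(x,\varepsilon)\subseteq S\},\qquad S^+_\varepsilon=\{x\in X: Q(x,\varepsilon)\cap S\neq\emptyset\}.$$

The *sum of the Betti numbers at resolution $\varepsilon$*, written $B_\varepsilon(S)$, is the rank of the map $H_*(S^-_\varepsilon)\to H_*(S^+_\varepsilon)$ induced by inclusion. This persistent Betti number [14] counts the components and holes that survive a displacement of the boundary by $\varepsilon$. It depends only on the set $S$, and not on a function defining it.

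Throughout, $C$ denotes a sufficiently large absolute constant, which may change between occurrences.

## III. Theoretical Results

### A. Upper Bounds

The upper bounds rest on the following limit to cancellation.

*Theorem 1:* Let $\mathcal N$ be an $(M,q)$-network with nonconstant output. For every $x\in X$ and $0<\varepsilon\le1/2$,

$$\max_{Q(x,\varepsilon)}|f_{\mathcal N}|\ \ge\ \exp\Big(-\big(nhM\log(q/\varepsilon)\big)^{C^l}\Big).$$

With one input, this controls the exact topology.

*Theorem 2:* Let $\mathcal N$ be an $(M,q)$-network with one input and nonconstant output. The number of zeros of $f_{\mathcal N}$ in $[-1,1]$, and the number $B(S_{\mathcal N}\cap[-1,1])$, are at most

$$(hM\log q)^{C^l}.$$

If the first-layer weights are also multiples of $1/M$, the same bounds hold on the whole real line.

With several inputs, the classifier agrees with a polynomial classifier of low degree, except very near the decision boundary.

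*Theorem 3:* Let $\mathcal N$ be an $(M,q)$-network with $n$ inputs, let $S=S_{\mathcal N}$, and let $0<\varepsilon\le1/2$. There is a real polynomial $P$ of degree at most $(nhM\log(q/\varepsilon))^{C^l}$ such that

$$S^-_\varepsilon\subseteq\{x\in X:P(x)\ge0\}\subseteq S^+_\varepsilon .$$

Consequently, $B_\varepsilon(S)\le(nhM\log(q/\varepsilon))^{nC^l}$.

For fixed $n$ and $l$, this bound stays polynomial even at the exponentially fine resolution $\varepsilon=2^{-h}$.

### B. Lower Bounds

The degree of the polynomial in Theorem 2 must grow with $l$. This follows from the composition argument of [1] and [3], which we record with integer weights.

*Theorem 4:* For every even $w\ge2$ and every $l\ge1$, there is a one-input $(6w,3)$-network with integer parameters and $l$ hidden layers of $w$ units, whose output alternates in sign on $w^l+1$ points of $[-1,1]$. In particular, $B(S_{\mathcal N}\cap[-1,1])\ge w^l/2$.

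*Corollary 1:* For every $L\ge2$, there are $2^L+1$ points of $[-1,1]$, labeled by a $(12,3)$-network with $2L$ hidden units, with the following property. Every one-input $(M,q)$-network with $l$ hidden layers that reproduces three quarters of the labels satisfies

$$hM\log q\ \ge\ 2^{(L-2)/C^l}.$$

Thus, within this class, a network of fixed depth can imitate the deep one only with exponentially many units, exponentially large weights, or exponentially many digits.

## IV. Related Literature and Discussion

The bounds in [1], and the more recent ones in [5], are independent of the weights. Bounds of this kind come from Pfaffian theory, whose Bézout inequality contains a factor exponential in the square of the chain length [2], [6].

The closest polynomial bounds are those of Lezeau and Lotz [4]. They concern one hidden layer of logistic units whose weights lie in a bounded part of a lattice. An exponential substitution makes such a network a rational function. This ceases to be true with a second hidden layer. Even for one layer, the degree of that rational function can be of order $q$, whereas our bounds depend on $\log q$.

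Telgarsky [3] proved depth hierarchies for semialgebraic gates by counting oscillations. He also observed that the weakness of the available bounds had prevented such results for sigmoids in [7]. Eldan and Shamir [8] separate one hidden layer from two with unrestricted weights, in growing dimension. For bounded weights and a prescribed margin, separations follow from polynomial approximation. Corollary 1 concerns the sign alone.

Our proof studies the complex poles of a network. This idea is due to Fefferman [9], who used it to recover a generic tanh network from its output; see also Vlačić and Bölcskei [10]. Those results exclude exact cancellation. To exclude approximate cancellation, we need a pole that is well separated from the poles of the other units. We also need to transfer an estimate from that pole to the real axis with only a polynomial loss in the exponent. A chain of three-circles inequalities would lose an exponential factor.

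We let Brownian motion select an accessible place with many poles, in the spirit of probabilistic Nevanlinna theory [12]. We then isolate one pole using the collinearity of integer points on a short arc, the simplest case of the determinant method [11]. The passage from polynomial approximation to persistent Betti numbers is also a known device [13].

## V. Conclusions

For tanh networks with bounded rational weights and no constant units, a fixed depth forces polynomial topological complexity on the input cube. This holds exactly with one input, and at exponentially fine resolution with any fixed number of inputs. With one input, and with $M$ and $\log q$ at most linear in $h$, the optimal exponent lies between $l$ and $C^l$. It would be interesting to know whether it is linear in $l$, as it is for piecewise linear networks.

## Appendix

We write $D(z,s)$ for an open disc, and $kD$ for the concentric disc with $k$ times the radius. For a bounded domain $R\subset\mathbb C$, let $G_R(z,\zeta)$ be its Green function, with singularity $\log(1/|z-\zeta|)$, and put $\hat G_R=\min(1,G_R)$. It is symmetric and increases with $R$. It is at most $\log(\Gamma/|z-\zeta|)$ if $\operatorname{diam}R\le\Gamma$. We use the following classical facts.

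**(F1)** *Riesz formula* [15], [16]. Let $W$ be a planar Brownian motion started at $z\in R$, with exit time $\tau$. If $u$ is continuous and subharmonic near $\bar R$, with Riesz measure $\mu$, then
$$\mathbb E\,u(W_\tau)=u(z)+\int_RG_R(z,\cdot)\,d\mu .$$

**(F2)** *Jensen's inequality and Landau's lemma* [17, Sec. 3.9]. Let $\phi\not\equiv0$ be holomorphic near $\bar D(z_1,\rho)$, with $|\phi|\le e^{H}|\phi(z_1)|$ there and $H>1$. Then $\phi$ has at most $H/\log2$ zeros $y$ in $\bar D(z_1,\rho/2)$, counted with multiplicity. On $D(z_1,\rho/4)$,
$$\Big|\frac{\phi'(z)}{\phi(z)}-\sum_y\frac1{z-y}\Big|\le \frac{CH}{\rho}.$$

**(F3)** *Iwaniec's theorem* [18], in a weakened form. Given at most $h$ primes, any $Ch^3$ consecutive integers include one divisible by none of them.

**(F4)** *Milnor's bound* [19]. A subset of $\mathbb R^n$ defined by non-strict polynomial inequalities whose degrees sum to $k$ has total Betti number at most $\frac12(2+k)(1+k)^{n-1}$.

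### A. Proof of Theorem 1

*Lemma 1:* Let $R$ be a domain of diameter at most $\Gamma$, and let $\zeta\in R$.

a) If $4D\subseteq R$ and $z,z'\in D$, then $\hat G_R(z,\zeta)\ge\hat G_R(z',\zeta)/9$.

b) Let $0<s\le\Gamma/3$ and $t\ge0$. Suppose that $\phi$ is holomorphic with $|\phi|\le1$ on $R$, and that $|\phi|\le e^{-t}$ on $R\cap D(\zeta,s)$. Then, on $R$,
$$\log|\phi|\le-t\,\hat G_R(\cdot,\zeta)/\log(\Gamma/s).$$

*Proof:* For a), apply Harnack's inequality on $2D$ if $\zeta\notin2D$. Otherwise, $G_R(z,\zeta)\ge G_{4D}(z,\zeta)\ge\log(3/2)$.

Claim b) is immediate on $R\cap\bar D(\zeta,s)$. On the rest of $R$, the function $\log|\phi|+tG_R(\cdot,\zeta)/\log(\Gamma/s)$ is subharmonic and bounded above. Its upper boundary limits are nonpositive outside a polar set, so the maximum principle applies. ■

Let $A\ge2$ bound $\sum|c_j|$ and every $|b_j|+\|w_j\|_1$, and put $\kappa=(2A)^{-l}$. If $|\theta|>2A$, then $|f_{\mathcal N}|\ge1$ on $\mathbb R^n$ and all three upper-bound theorems are trivial. We therefore assume $|\theta|\le2A$.

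On the strip $|\operatorname{Im}a|\le\pi/4$ we have $|\tanh a|\le1$ and $|\tanh'a|\le2$. By induction over the layers, all units are holomorphic on the tube $\|\operatorname{Im}z\|_\infty\le\kappa$, and there

$$|\operatorname{Im}a_j|\le1/2,\qquad |o_j|\le1,\qquad|f_{\mathcal N}|\le3A. \tag{1}$$

Call a network *reduced* if every $w_j$ is nonzero and no two units of a layer have vectors $(w_j,b_j)$ equal up to sign. In Lemmas 2–4, the network is reduced, has one input, and has its weights and hidden biases in $q^{-1}\mathbb Z$.

Removing the poles of the successive layers, we see that all units are single-valued and holomorphic outside a closed countable set. We call a function holomorphic on a disc if it extends holomorphically to that disc. Such extensions agree on overlaps. Put

$$r=\kappa/80,\qquad D_0=D(0,r),\qquad K_0=C\,l\,h\,A\log q .$$

Then $|a_j|\le A$ on $80D_0$. We always take $K\ge K_0$, so $K$ exceeds $h$, $A$, $\log q$, $\log(1/r)$, and any prescribed absolute constant. The word *poly* denotes a positive quantity at most $K^C$.

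Let $J$ be a set of units in one layer. A *$(K,T)$-domain for $J$* is a connected union $R$ of at most $K$ discs $D$ such that:

- one of the discs is $4D_0$;
- all radii lie in $[e^{-K},e^K]$;
- on each $20D$, every $a_j$ with $j\in J$ is holomorphic and $|a_j|\le T$.

The union of the discs $20D$ then has diameter at most $e^{2K}$.

We say that *$\mathcal P_d(K)$ holds* if, for every nonempty set $J$ of units of layer $d$, there are a $(K,K)$-domain $R$ for $J$, a point $z_*\in R$, and $j\in J$ with

$$\hat G_R(0,z_*)\ge\frac1K,\qquad\cosh a_j(z_*)=0,\qquad|\cosh a_k(z_*)|\ge e^{-K}\quad(k\in J\setminus\{j\}). \tag{2}$$

By convention, $\mathcal P_0(K)$ always holds.

*Lemma 2:* Assume $\mathcal P_d(K)$. Let $g=\gamma_0+\sum_k\gamma_ko^d_k$, where $\gamma_0\in\mathbb C$, the $\gamma_k\in q^{-1}\mathbb Z$ are not all zero, and $\sum_{k\ge1}|\gamma_k|\le e^{3K}$. Then $\sup_{D_0}|g|\ge e^{-K^5}$.

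*Proof:* For $d=0$, the supremum is at least $r/q$. Let $d\ge1$. By (1), we may assume $|\gamma_0|\le2e^{3K}$.

Apply (2) to $J=\{k\ge1:\gamma_k\neq0\}$, and put $E=g\prod_{k\in J}\cosh a_k$. This function is holomorphic on $R$ and bounded by $3e^{3K+hK}$. At $z_*$ only the term with index $j$ survives, and $|\sinh a_j(z_*)|=1$. Hence $|E(z_*)|\ge q^{-1}e^{-hK}$.

If $|g|\le e^{-t}$ on $D_0$, then Lemma 1b), applied to $E/(3e^{3K+hK})$ with $\zeta=0$ and $s=r$, gives
$$t/(3K^2)\le\log(3q)+3K+2hK .$$
Thus $t<K^5$. ■

The next lemma finds an accessible disc on which a unit of the next layer has many poles. It is essential that $\Lambda$ does not depend on $T$.

*Lemma 3:* Assume $\mathcal P_d(K)$, with $d<l$. There is $\Lambda\in[K,K^C]$ with the following property. For every nonempty set $J$ of units of layer $d+1$ and every $T\in[\Lambda,e^K]$, there are a $(\Lambda,325T)$-domain $R^+$ for $J$, a disc $V=D(\zeta,v)\subseteq R^+$, and $j\in J$ such that:

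1) $v\ge e^{-\Lambda}$, and $\hat G_{R^+}(0,\cdot)\ge1/\Lambda$ on $V$;
2) $a_j$ is injective on $V$, $\operatorname{Re}a_j(\zeta)=0$, and $v|a_j'(\zeta)|\ge T/\Lambda$.

*Proof:* For $d=0$, choose $j\in J$ with $|w_j|$ maximal. Take $v=T/|w_j|$, $\zeta=-b_j/w_j$, and $R^+=D(0,4v)\supseteq4D_0$. Then $1\le v\le e^{2K}$ and $V\subseteq D(0,2v)$, and the claims follow.

Let $d\ge1$. All quantities denoted by poly below are independent of $T$, and $\Lambda$ is chosen at the end to exceed them.

*Step 1: Discs on which the $a_j$ are nearly affine.* Let $J'$ be the nonempty set of units of layer $d$ with a nonzero weight into some unit of $J$. Apply (2) to $J'$, obtaining $R$, $z_*$, and a unit $k_*$. Put $\Gamma=e^{2K}$ and, for $j\in J$,

$$\Pi=\prod_{k\in J'}\cosh a_k,\qquad E_j=a_j\Pi,\qquad F_j=a_j'\Pi^2=E_j'\Pi-E_j\Pi'.$$

For each disc $D$ of $R$, these functions are holomorphic on $20D$. They and their first derivatives are at most $e^{\rm poly}$ in modulus on $19D$.

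On $D_0$, (1) gives $|\Pi|\ge e^{-K}$. Lemma 2, applied to $a_j-a_j(0)$, gives $\sup_{D_0}|a_j'|\ge e^{-K^5}$. Hence each $\phi\in\{\Pi\}\cup\{F_j:j\in J\}$ satisfies $\sup_{D_0}|\phi|\ge e^{-\rm poly}$.

Call a disc $D$ of $R$ *relevant* if it contains a point $\xi$ with $\hat G_R(0,\xi)\ge1/(162K)$. Let $\rho$ be its radius. By Lemma 1a), $\hat G_R(\cdot,\xi)\ge1/{\rm poly}$ on $D_0$. Lemma 1b), centered at $\xi$ with $s=e^{-K}$, then gives for each $\phi$ a point $z_1\in2D$ with $|\phi(z_1)|\ge e^{-\rm poly}$.

Apply (F2) on $D(z_1,16\rho)\subseteq18D$. Let $Z$ consist of $0$ and all the zeros so obtained, over all $\phi$ and all relevant discs. Since $a_j''/a_j'=F_j'/F_j-2\Pi'/\Pi$, there is $N={\rm poly}$ such that $|Z|\le N$ and, on $2D\setminus Z$,

$$|a_j''/a_j'|\le N/\delta(z),\qquad\delta(z)=\min\{\rho,\operatorname{dist}(z,Z)\}. \tag{3}$$

Let $\eta=e^{-\rm poly}$ be a number fixed in Step 2. For each relevant $D$, put $s(z)=\delta(z)/(400N)$. Choose a maximal family of points $z\in\bar D$ with $\operatorname{dist}(z,Z)\ge\eta$ and with pairwise disjoint discs $D(z,s(z)/4)$. As $s$ is $(1/400)$-Lipschitz, the discs $D(z,s(z))$ cover all points of $\bar D$ at distance at least $\eta$ from $Z$. Call these discs *cells*. Their number, for a given $D$, is at most

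$$C\int_{\{z\in2D:\ \operatorname{dist}(z,Z)\ge\eta/2\}}s^{-2}\ \le\ CN^3\big(K+\log(1/\eta)\big).$$

Thus there are poly cells in all, with radii at least $e^{-\rm poly}$.

If $\Delta$ is a cell with center $z_\Delta$ and radius $s$, then (3) gives $|\log(a_j'/a_j'(z_\Delta))|\le1/4$ on $80\Delta$. Writing $S_j=s|a_j'(z_\Delta)|$, we obtain, for $z,z'\in80\Delta$ and $j\in J$,

$$\tfrac23S_j\frac{|z-z'|}s\le|a_j(z)-a_j(z')|\le\tfrac43S_j\frac{|z-z'|}s. \tag{4}$$

*Step 2: Some $a_j$ becomes large with appreciable probability.* Choose $z_0\in D_0$ at distance at least $r/(2N)$ from $Z$. Put $\omega=1/(18K)$ and
$$\Omega=\{z\in R:G_R(z_0,z)>\omega\}.$$
By Lemma 1a), $\Omega$ is covered by the relevant discs, and $G_R(z_0,z_*)\ge2\omega$. The Green function of $\Omega$ with pole $z_0$ is $G_R(z_0,\cdot)-\omega$. Therefore $G_\Omega(z_0,z_*)\ge\omega$.

Some $j_*\in J$ has a nonzero weight from $k_*$. By (2), $|E_{j_*}(z_*)|\ge q^{-1}e^{-hK}$, while $\Pi(z_*)=0$. The derivative bounds of Step 1 give $\sigma=e^{-\rm poly}$ such that $|a_{j_*}|>e^K\ge T$ on $\bar D(z_*,\sigma)$.

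Start a Brownian motion $W$ at $z_0$. Optional stopping for $G_\Omega(W_t,z_*)$ shows that it reaches $\bar D(z_*,\sigma)$ before leaving $\Omega$ with probability at least
$$2p:=\omega/\log(\Gamma/\sigma)\ge1/{\rm poly}.$$
The probability that it comes within distance $\eta$ of $Z$ before leaving $R$ is at most
$$N\log(2N\Gamma/r)/\log(\Gamma/\eta).$$
Fix $\eta=e^{-\rm poly}$ so that this is at most $p$.

Let $U$ be the component containing $z_0$ of
$$\{z\in\Omega:\ \operatorname{dist}(z,Z)>\eta,\ \max_{j\in J}|a_j(z)|<T\},$$
and let $\tau$ be its exit time. With probability at least $p$, we have $\max_j|a_j(W_\tau)|=T$. Hence $\mathbb E|a_j(W_\tau)|^2\ge pT^2/h$ for some $j\in J$, which we now fix.

The function $\operatorname{Re}(a_j^2)$ is harmonic, $2(\operatorname{Re}a_j)^2=|a_j|^2+\operatorname{Re}(a_j^2)$, and $|a_j|\le T$ on $\bar U$. It follows that
$$\mathbb E|\operatorname{Re}a_j(W_\tau)|\ge(pT^2/h-A^2)/(2T).$$
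Let $\mu$ be the Riesz measure of $|\operatorname{Re}a_j|$. It is $1/\pi$ times the pullback under $a_j$ of length on the imaginary axis. Taking $\Lambda\ge8hA/p$, we deduce from (F1) that

$$\int_UG_U(z_0,\cdot)\,d\mu\ge pT/(4h). \tag{5}$$

*Step 3: Selection of a cell.* Let $\Delta$ be a cell of radius $s$ that meets $U$. Then $2\bar\Delta$ contains two points at distance at least $s$ where every $|a_k|$, $k\in J$, is at most $T$. Indeed, if $z_0\notin2\Delta$, the connected set $U$ meets both $\Delta$ and $\partial(2\Delta)$. If $z_0\in2\Delta$, then $2\Delta\subseteq2D_0$ because $0\in Z$.

By (4), $S_k\le3T$, and hence $|a_k|\le325T$ on $80\Delta$. Let $R^+$ be the union of $4D_0$ and the discs $4\Delta$, over the cells meeting $U$. It is connected, contains $U$, and is a $({\rm poly},325T)$-domain for $J$.

By (5), one of these cells satisfies

$$\int_{\Delta\cap U}G_U(z_0,\cdot)\,d\mu\ge T/{\rm poly}. \tag{6}$$

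By (4), $\mu(\Delta\cap D(z_0,t))\le S_j\min(1,t/s)$ for all $t>0$. The integral in (6) is therefore at most $S_j(1+\log(\Gamma/s))$. This gives $S_j\ge T/{\rm poly}$.

Moreover, $\mu(\Delta)\le3T$. So (6) provides $\zeta\in\Delta\cap U$ with $\operatorname{Re}a_j(\zeta)=0$ and $G_U(z_0,\zeta)\ge1/{\rm poly}$. Take $V=D(\zeta,s/2)$. Property 2) follows from (4). Since $4V$ and $4D_0$ lie in $R^+\supseteq U$, two applications of Lemma 1a) give property 1). ■

*Lemma 4:* If $d<l$ and $\mathcal P_d(K)$ holds, then $\mathcal P_{d+1}(K^C)$ holds.

*Proof:* Take $\Lambda$ from Lemma 3 and choose, in this order,

$$H=100\Lambda^2K^5,\quad m=\lceil H+4K\rceil,\quad \ell=Ch^4m,\quad T=C\Lambda^2\ell^3,\quad\epsilon=T^{-3m}.$$

Here $T={\rm poly}$, so $T\le e^K$. Given $J$, let $R^+$, $V$, and $j$ be as in Lemma 3.

Call $k\in J$ *proportional* if $(w_k,b_k)$ is a real multiple of $(w_j,b_j)$. Replacing $j$ by a proportional unit of largest norm preserves property 2), so we make this replacement.

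Put $Y=T/(4\pi\Lambda)$, and define $t_0\in\mathbb R$ by $a_j(\zeta)=i\pi(t_0+\frac12)$. By Koebe's one-quarter theorem, there is a holomorphic map $\psi:D(t_0,Y)\to V$ with
$$a_j(\psi(t))=i\pi(t+\tfrac12).$$
Thus $\cosh a_j(\psi(t))=0$ at every integer $t$ in this disc. For $k\in J$, put $\phi_k=a_k\circ\psi/(i\pi)-\frac12$. Then

$$|\cosh a_k(\psi(t))|=|\sin\pi\phi_k(t)|\ge2\operatorname{dist}(\phi_k(t),\mathbb Z). \tag{7}$$

Cauchy's estimates give $|\phi_k'|\le C\Lambda$ and $|\phi_k''|\le C\Lambda/Y$ on $D(t_0,Y/2)$.

*Step 1: Proportional units.* Let $k\ne j$ be proportional, with ratio $\alpha/\beta$ in lowest terms. The network is reduced and $j$ has largest norm, so $0<|\alpha/\beta|<1$ and $2\le\beta\le qA$. Also,
$$\phi_k(t)=\frac{\alpha(2t+1)-\beta}{2\beta}.$$

Choose one prime factor of each such $\beta$. Call an integer $t$ *admissible* if $|t-t_0|\le\ell$ and none of these primes divides $2t+1$. At an admissible integer, $\operatorname{dist}(\phi_k(t),\mathbb Z)\ge1/(2qA)$ for every proportional $k\neq j$. By (F3), applied to the chosen primes together with $2$, there are at least $hm$ admissible integers.

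It suffices to find an admissible $t$ with $\operatorname{dist}(\phi_k(t),\mathbb Z)\ge\epsilon$ for every nonproportional $k$. Indeed, (7) then gives (2) at $z_*=\psi(t)$, with $K^C$ in place of $K$. Suppose that there is no such $t$.

*Step 2: An approximate linear relation.* By the pigeonhole principle, there are a nonproportional $k$, distinct admissible integers $t_1,\dots,t_m$, and integers $u_\nu$ with $|\phi_k(t_\nu)-u_\nu|<\epsilon$.

By Taylor's formula, the $u_\nu$ differ from an affine function of the $t_\nu$ by at most $\epsilon+C\Lambda\ell^2/Y$. The determinant of any three rows $(1,t_\nu,u_\nu)$ is thus an integer of modulus at most
$$6\ell(\epsilon+C\Lambda\ell^2/Y)<1,$$
by the choice of $T$. Hence the points $(t_\nu,u_\nu)$ are collinear.

Now put $\beta=t_2-t_1\neq0$ and $\alpha=u_2-u_1$. Then $|\alpha|,|\beta|\le T$, and $\beta u_\nu-\alpha t_\nu$ is an integer $\gamma$ independent of $\nu$. Define

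$$g=\beta a_k-\alpha a_j-i\pi\big(\gamma+(\beta-\alpha)/2\big).$$

We have $g(\psi(t))=i\pi(\beta\phi_k(t)-\alpha t-\gamma)$. Therefore $|g(\psi(t_\nu))|\le T\epsilon$. Since $|a_j|,|a_k|\le325T$, it also follows that $|g|\le T^3$ on $R^+$.

Let $I$ be the Lagrange interpolant of $g\circ\psi$ at the $t_\nu$. The nodes are distinct integers, so $|I|\le T^{m+1}\epsilon$ on $D(t_0,Y)$. Apply the maximum principle to $(g\circ\psi-I)/\prod_\nu(t-t_\nu)$. Since $\ell\le Y/8$, we obtain on $D(t_0,Y/8)$

$$|g\circ\psi|\le T^{m+1}\epsilon+(T^3+T^{m+1}\epsilon)(2/7)^m\le3T^3e^{-m}<e^{-H}.$$

By the Schwarz lemma, on $D(\zeta,e^{-2\Lambda})$ we have $|a_j-a_j(\zeta)|\le650Te^{-\Lambda}<\pi Y/8$. As $a_j$ is injective on $V$, it follows that

$$|g|<e^{-H}\quad\text{on }D(\zeta,e^{-2\Lambda}). \tag{8}$$

*Step 3: Contradiction.* If $\beta w_k=\alpha w_j$, then $g$ is constant, with real part $\beta b_k-\alpha b_j$. This is a nonzero multiple of $1/q$, because $k$ is not proportional. That contradicts (8).

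Otherwise, Lemma 2 applies to $g$ and gives $\sup_{D_0}|g|\ge e^{-K^5}$. But Lemma 1, applied to $g/T^3$ on $R^+$ with $\Gamma=e^{2\Lambda}$, turns (8) into
$$\log\sup_{D_0}|g|\le3K-\frac{H}{36\Lambda^2}<-K^5 .$$
This is again a contradiction. ■

*Proof of Theorem 1:* Proceeding from the first layer to the last, merge units whose vectors $(w,b)$ agree up to sign, adding or subtracting their outgoing weights. This preserves the output, the denominator $q$, and the functions computed by the remaining units. It increases no $\|w_j\|_1$, nor $\sum|c_j|$. No unit is constant, so the resulting network is reduced. Its output weights are not all zero.

Among the first-layer vectors $w_j$ and $w_j\pm w_k$, $j<k$, at most $h^2$ are nonzero. A union bound gives $u\in\{1,\dots,h^2+1\}^n$ orthogonal to none of the nonzero ones. Let $q_1=\lceil2(h^2+1)/\varepsilon\rceil$, and choose $x_0\in X\cap q_1^{-1}\mathbb Z^n$ with $\|x_0-x\|_\infty\le1/q_1$.

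The segment $x_0+zu/q_1$, $z\in[-1,1]$, lies in $Q(x,\varepsilon)$. The restriction $f$ of the network to this line is reduced. Indeed, first-layer units with $w_j\ne\pm w_k$ keep slopes that differ up to sign, and units with $w_j=\pm w_k$ keep the nonzero difference $b_j\mp b_k$. The restriction has denominator $qq_1$, and we may take $A=3nhM$.

Iterating Lemma 4 gives $\mathcal P_l(K)$ with $K\le K_0^{C^l}$. Lemma 2 gives $\sup_{D_0}|f|\ge e^{-K^5}$. In either half of $2D_0$, the real diameter has harmonic measure at least $1/3$ at the points of $D_0$. By (1) and the two-constants theorem,

$$\max_{[-2r,2r]}|f|\ge(3A)^{-2}e^{-3K^5}.$$

Finally, $l\le h$, so $K_0\le(nhM\log(q/\varepsilon))^C$. This proves the theorem. ■

### B. Proof of Theorem 2

Take $A=3hM$, and cover $[-1,1]$ by at most $5/\kappa$ intervals of length $\kappa/2$ centered in it. By Theorem 1, each contains a point $x_1$ with $|f_{\mathcal N}(x_1)|\ge e^{-H}$, where $H\le(hM\log q)^{C^l}$. By (1) and (F2) on $D(x_1,\kappa)$, that interval contains at most $(H+\log3A)/\log2$ zeros. Summing proves the bound on zeros. The number of components exceeds the number of zeros by at most one.

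Suppose now that the first-layer weights are multiples of $1/M$. They are nonzero, so $|w_j|\ge1/M$. Put $x_+=M(M+\lceil\log(4/\kappa)\rceil)$. For $\operatorname{Re}z>x_+$, every first-layer output is within $\kappa$ of $\pm1$. The induction giving (1) shows that $f_{\mathcal N}$ is holomorphic and bounded by $4A$ on this half-plane. It has period $i\pi M$, so
$$f_{\mathcal N}(z)=\Phi\big(e^{-2(z-x_+)/M}\big),$$
with $\Phi$ holomorphic and bounded by $4A$ on the unit disc.

The function $x\mapsto f_{\mathcal N}((x_++2M)x)$ is computed by an $(M',q)$-network with $M'\le(hM)^C$. The first part therefore bounds the zeros with $|x|\le x_++2M$. After an increase of $C$, Theorem 1 also gives a point of $[x_++M,x_++2M]$ where $|f_{\mathcal N}|\ge e^{-H}$. Thus $|\Phi|\ge e^{-H}$ somewhere in $\bar D(0,e^{-2})$. By (F2), $\Phi$ has at most $C(H+\log A)$ zeros in that disc. This bounds the zeros on the right tail, and the left tail is symmetric. ■

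### C. Proof of Theorem 3

We may assume that $f=f_{\mathcal N}$ is nonconstant. Take $A=3nhM$, and let $\bar f(x)$ be the average of $f$ over $Q(x,\varepsilon)$.

For $x\in X$, Theorem 1 gives $y\in Q(x,\varepsilon/2)$ with $|f(y)|\ge e^{-H}$, where $H=(nhM\log(q/\varepsilon))^{C^l}$. The function $f$ is $A^{l+1}$-Lipschitz in the maximum norm. With $\lambda=e^{-H}/(2A^{l+1})$, we thus have $|f|\ge e^{-H}/2$ on $Q(y,\lambda\varepsilon)\subseteq Q(x,\varepsilon)$.

If $x\in S_\varepsilon^-$, then $f\ge0$ throughout $Q(x,\varepsilon)$. If $x\in X\setminus S_\varepsilon^+$, then $f<0$ throughout it. Putting $\gamma=\lambda^ne^{-H}/2$, we conclude that

$$\bar f\ge\gamma\ \text{ on }S^-_\varepsilon,\qquad\bar f\le-\gamma\ \text{ on }X\setminus S^+_\varepsilon. \tag{9}$$

By (1), $\bar f$ is holomorphic and bounded by $3A$ on a tube containing the product of the Bernstein ellipses of parameter $1+\kappa$. Its Chebyshev coefficient of multi-index $\alpha$ is therefore at most $3A\,2^n(1+\kappa)^{-|\alpha|}$ in modulus. Truncation at total degree $k$ gives a polynomial $P$ with

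$$\max_X|\bar f-P|\le3A(C/\kappa)^n(1+\kappa)^{-k/2}.$$

This is less than $\gamma$ for some $k\le(nhM\log(q/\varepsilon))^{C^l}$. The inclusions now follow from (9).

The map $H_*(S^-_\varepsilon)\to H_*(S^+_\varepsilon)$ factors through the homology of the set defined by $P\ge0$ and $1-x_\nu^2\ge0$, $1\le\nu\le n$. By (F4), its rank is at most $(k+2n+2)^n$. ■

### D. Proofs of Theorem 4 and Corollary 1

Define
$$g(x)=-2+2\sum_{k=1}^w(-1)^{k+1}\tanh\big(2(wx+w-2k+1)\big).$$
At $x_\nu=-1+2\nu/w$, $0\le\nu\le w$, the arguments are $2(2\nu-2k+1)$. Replacing each tanh by the sign of its argument changes $g(x_\nu)$ by at most $8e^{-4}/(1-e^{-8})<1$, and gives the value $2(-1)^{\nu+1}$. Hence the image of each interval $[x_{\nu-1},x_\nu]$ contains $[-1,1]$.

By induction, there are $w^l$ intervals with disjoint interiors whose images under the $l$-fold iterate of $g$ contain $[-1,1]$. The iterate therefore alternates in sign on at least $w^l+1$ points. Merging consecutive affine maps realizes it with $l$ layers of $w$ nonconstant units and integer parameters of modulus at most $6w$. This proves Theorem 4.

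For the corollary, take $w=2$, depth $L$, and $2^L+1$ alternation points. A network that errs on at most a quarter of them is correct on both members of at least $2^{L-1}$ consecutive pairs. Each such pair encloses a zero, and a zero serves at most two pairs. The network thus has at least $2^{L-2}$ zeros, and Theorem 2 applies. ■

### E. Comments on the Limits of the Results

Rationality ensures that a coefficient of $\beta a_k-\alpha a_j$ is either zero or at least $1/q$ in modulus. It also keeps apart the poles of proportional units. Constant hidden units are excluded because they would add nested values of tanh to later biases, destroying these gaps.

The magnitude $M$ enters polynomially because the proof counts complex poles, and a unit with weight $M$ can have on the order of $M$ poles in the unit disc. The exponent $C^l$ comes from the passage from $K$ to $K^C$ at each layer.

Finally, with several inputs, a lower bound for $|f_{\mathcal N}|$ somewhere in every small cube does not limit the number of arbitrarily small components. Removing the resolution $\varepsilon$ from Theorem 3 would require a further argument.
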